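# Affine Feedback Nearly Attains the Optimal Gap in Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weakly coupled Markov decision processes with $N$ identical components and horizon $T$. Gast, Gaujal and Yan showed that their LP-update policy is within $O(T^2/\sqrt N)$ of the linear programming (LP) bound. We replace this worst-case rate by guarantees that compare with the optimal policy of each instance. Our *cone policy* is computed from second-order cone programs of polynomial size. If the LP has a unique solution, its gap is at most $O(\log(NT))$ times the gap of the optimal policy. The remainder is $\tilde O(1/N)$ and is polynomial in $T$ and in two condition numbers of the LP. If the transitions are sufficiently noisy, no condition on the LP is needed: up to rounding, the policy earns as much per component as the optimal policy with $N/O(\log^2(NT))$ components. On every instance its gap is $O(T^{3/2}/\sqrt N)$. We also show that LP-update can miss the optimal gap by a factor $\tilde\Omega(T)$, and that a polylogarithmic factor on all instances is computationally hard.

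## 1. Introduction

A weakly coupled Markov decision process (MDP) consists of many small MDPs, called arms, that compete for shared resources at each time step. Restless bandits are the best-known example. Exact dynamic programming is out of reach in general, so one usually requires the resource constraints only in expectation. This gives a linear program. Its value bounds the value of every policy, and the difference is called the *gap* of the policy.

The main theorem of Gast, Gaujal and Yan [9, Theorem 1] concerns the LP-update policy, which solves this LP again at each step. With $d$ states per arm, its gap is $O(T^2\sqrt{d/N})$ in general and $O(\gamma^{-1}T\sqrt{d/N})$ when an ergodicity coefficient $\gamma$ is positive, up to a rounding term.

Such a rate does not tell us how much of the gap is unavoidable on a given problem. The gap of the optimal policy can be of order $1/N$ or $1/\sqrt N$, and its growth in $T$ depends on the instance. We ask for one tractable policy whose gap is nearly that of the optimal policy, whatever the latter may be.

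**Contributions.** We construct such a policy and delimit when this is possible.

1. If the LP solution is unique, degenerate or not, we prove
$$\text{gap of the cone policy}\ \le\ O(\log(NT))\times\text{gap of the optimal policy}\ +\ \tilde O(T^4/N),$$
with explicit dependence on the condition numbers (Theorem 2). For noisy transitions, we prove a comparison with the optimal policy that involves no condition number of the LP (Theorem 3). Both results rest on one fact: any policy can be replaced by an affine rule whose fluctuations are controlled by the mean slacks of that policy.
2. Under the hypotheses of [9, Theorem 1], the same policy replaces $T^2$ by $T^{3/2}$ and $\gamma^{-1}$ by $\gamma^{-1/2}$ in the leading term. It keeps the $O(1/N)$ rate on non-degenerate problems (Theorem 1).
3. Under a standard complexity assumption, some hypothesis on the instance is necessary for the first item (Theorem 4). LP-update has no such guarantee, even on a well-conditioned problem with three states (Theorem 5).

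**Outline.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 defines the policy and gives its general guarantees. Section 5 contains the main results. Section 6 compares the policy with LP-update, and Section 7 concludes. Technical proofs and lower bounds are in Appendix A.

## 2. Related work

A first line of work bounds the gap of LP-based policies over a finite horizon. The rate $O(1/\sqrt N)$ appears in [3] and, for heterogeneous arms with several constraints, in [4]. Bounds polynomial in $T$ for re-solving policies are given in [4, 9, 12]. Faster rates under non-degeneracy are proved in [4, 9, 10, 22]. Average-reward counterparts include [11, 15] and the recent $O(1/N)$ result of [16]. Each of these results proves a prescribed rate under a sufficient condition.

The closest work is that of Yan, Wang and Ying [21]. For two-action restless bandits with a unique LP solution, they come within $\tilde O(1/N)$ of the optimal policy. For a fixed bandit and $N\to\infty$, this is sharper than our Theorem 2. However, their policy requires an optimal solution of a $T$-stage Gaussian stochastic program. Ours requires only convex programs of polynomial size, allows several actions and constraints, and has an explicit polynomial remainder. We know of no earlier tractable policy that approximates the optimal gap within a logarithmic factor.

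A second line of work supplies the form of our policy. Affine decision rules are classical in robust optimization and control [2, 14], and they have been combined with chance constraints in predictive control [18]. Kuhn, Wiesemann and Georghiou [17] bound their suboptimality through the first moments of a general policy. El Housni and Goyal [7] prove a logarithmic approximation ratio in two-stage robust optimization. Our contribution is the approximation guarantee for a multistage stochastic problem whose noise depends on the decisions. The truncation step in Proposition 2 is the one behind the level-one inequality of Boolean analysis [20].

Finally, our tracking step is in the spirit of the fluid controls of [13]. That frequent re-solving can be harmful is known in other allocation models [5, 6].

## 3. Model Description

### 3.1 Weakly coupled MDPs

We use the model of [9], with rewards scaled to $[0,1]$. Each of the $N$ arms has $d\ge2$ states and a finite action set $\mathcal A$, which contains $0$ and at least one other action. Put $u=d|\mathcal A|$. An arm that takes action $a$ in state $s$ earns $r_s^a$ and moves according to $P^a_{s,\cdot}$, independently of the other arms. It consumes $D_j(s,a)\ge0$ units of resource $j\in\{1,\dots,J\}$, with $D_j(s,0)=0$. At each time $t=0,\dots,T-1$, where $T\ge2$, at most $Nb_j>0$ units of resource $j$ may be used.

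Let $X_s(t)$ be the fraction of arms in state $s$, and $Y_{s,a}(t)$ the fraction that are in state $s$ and take action $a$. The initial vector $X(0)=x$ is given, with $Nx$ integral. Policies may depend on the history and be randomized. The value of a policy $\pi$ is
$$V^{(N)}_\pi=\mathbb E[r\cdot Y],\qquad r\cdot Y=\sum_{t,s,a}r_s^aY_{s,a}(t),$$
and the largest value is $V^{(N)}_{\rm opt}$.

### 3.2 The relaxed problem

For $y\in\mathbb R^u$, write $\bar y_s=\sum_a y_{s,a}$ and $\phi(y)=\sum_{s,a}y_{s,a}P^a_{s,\cdot}$. The LP maximizes $r\cdot y$ over $z=(y,v)\ge0$ subject to
$$\bar y(0)=x,\qquad \bar y(t+1)-\phi(y(t))=0,\qquad (Dy(t))_j/b_j+v_j(t)=1.\tag{1}$$
It has $n=T(u+J)$ variables, each attached to a time. We abbreviate (1) as $Lz=h$. Let $V_{\rm rel}$ be the optimal value and $z^*=(y^*,v^*)$ an optimal solution. The gap of a policy is
$$G^{(N)}_\pi=V_{\rm rel}-V^{(N)}_\pi .$$

### 3.3 Representation of the noise

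A *cell* is a triple $c=(t,s,a)$. We write $t(c)=t$, $P_c=P^a_{s,\cdot}$ and $Y_c=Y_{s,a}(t)$. A cell is *live* if $y_c>0$ for some feasible solution of the LP.

Draw independent states $U_{c,k}\sim P_c$ for all $c$ and $k\ge1$, and let the $k$-th arm of cell $c$ move to $U_{c,k}$. This realizes the dynamics. Decisions at time $t$ depend only on the private randomness of the policy and on the $U_{c,k}$ with $t(c)<t$.

Let $Z\in[0,1]^n$ consist of $Y$ and the realized slacks $1-(DY(t))_j/b_j$. Let $B_t$ insert a vector of $\mathbb R^d$ into the rows $\bar y(t+1)-\phi(y(t))$ of (1), with $B_{T-1}=0$. Every policy satisfies
$$LZ=h+\frac1N\sum_c\sum_{k\le NY_c}B_{t(c)}\,(e_{U_{c,k}}-P_c).\tag{2}$$
In particular, $\mathbb EZ$ is feasible for the LP.

If $\xi$ is the sum of the terms $(e_{U_{c,k}}-P_c)/N$ over $Nm$ arms chosen before they move, then $\sum_s\mathbb E\xi_s^2\le m/N$. Hence
$$\mathbb E\|\xi\|_1\le\sqrt{dm/N}.\tag{3}$$

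### Notation

We write $e_s$ for a unit vector and $f^+$ for the componentwise positive part. Set
$$\bar D=\max\Big\{1,\max_{j,s,a}\frac{D_j(s,a)}{b_j}\Big\},\qquad \ell=4\log(n\bar DN),\qquad \varepsilon=\frac1{3u\bar DN}.$$
Since $n\ge10$,
$$16e^{-\ell}\le\varepsilon,\qquad n\sqrt{2ne^{-\ell}}\le 1/N.\tag{4}$$
The numbers $\ell$ and $\varepsilon$ always refer to $N$, even when we discuss a system with $M$ arms. We also use the two ergodicity coefficients mentioned in [9]:
$$\gamma=\min_{s\ne s',\,a}\sum_k\min(P^0_{sk},P^a_{s'k}),\qquad \gamma_0=\min_{s,s',a,a'}\sum_k\min(P^{a}_{sk},P^{a'}_{s'k}).$$
Put $H=\min(T,\lceil1/\gamma\rceil)$ and $H_0=\min(T,1/\gamma_0)$, with $1/0=\infty$.

## 4. The Cone Policy for Weakly Coupled MDPs

We first add to the LP a plan for reacting to the noise. We then turn a solution of the resulting program into a feasible policy.

### 4.1 The relaxed problem with affine responses

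A nonnegative vector $w=(w_c)$ is an *$N$-envelope* if each $Nw_c$ is an integer and $Nw_cP_c(s')\ge\ell$ whenever $w_cP_c(s')>0$. The policy will react to the transitions of at most $Nw_c$ arms in cell $c$.

A *response* for $w$ is a family of vectors $\theta(c,s')\in\mathbb R^n$, indexed by the pairs with $w_cP_c(s')>0$, such that:

- **(R1)** $L\theta(c,s')=B_{t(c)}(e_{s'}-P_c)$;
- **(R2)** the coordinates of $\theta(c,s')$ attached to times at most $t(c)$ vanish;
- **(R3)** $\sum_{s'}P_c(s')\theta(c,s')=0$.

Thus $\theta(c,s')/N$ is the correction made to the plan when one arm of cell $c$ lands in $s'$. For nonnegative weights $w$ and a real function $f$, write
$$\|f\|_w^2=\sum_{c}w_c\sum_{s'}P_c(s')f(c,s')^2 .$$
The program $\mathrm{CP}(w)$ maximizes $r\cdot y$ over LP-feasible $z=(y,v)$ and responses $\theta$ such that
$$2\sqrt{\ell/N}\;\|\theta_i\|_w\le z_i+\varepsilon\qquad(i=1,\dots,n).\tag{5}$$
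This is a second-order cone program with at most $n+dn^2$ variables and $n$ cones. The number of arms enters only through its coefficients. We treat linear and cone programs as solved exactly.

### 4.2 From a solution to a policy

Let $q\in\mathbb R^u_+$ satisfy $Dq\le b$. To *track* $q$ in state $X$, assign action $a$ to $N\tilde Y_{s,a}$ arms of state $s$, where
$$\tilde Y_{s,a}=N^{-1}\big\lfloor Nq_{s,a}\min(1,X_s/\bar q_s)\big\rfloor\tag{6}$$
and $\tilde Y_{s,a}=0$ if $\bar q_s=0$. All remaining arms take action $0$. The resulting decision $Y\ge\tilde Y$ is feasible, because $DY=D\tilde Y\le Dq$.

> **Algorithm 1 (affine feedback).** The input is a feasible point $(z,\theta)$ of $\mathrm{CP}(w)$. Define
> $$\hat z=(\hat y,\hat v)=z+\frac1N\sum_c\ \sum_{k\le N\min(Y_c,w_c)}\theta(c,U_{c,k}).$$
> By (R2), the coordinates of $\hat z$ attached to time $t$ are known at time $t$. Let $\mathcal E_t$ be the event that $|\hat z_i-z_i|\le z_i+\varepsilon$ for all coordinates attached to times at most $t$. At time $t$:
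> - if $\mathcal E_t$ holds, track $q(t)=(\hat y(t)+\varepsilon\mathbf 1)/(1+2\varepsilon u\bar D)$;
> - otherwise, give action $0$ to all arms.

By (R1), $\hat y(t)$ sums to one and $(D\hat y(t))_j/b_j=1-\hat v_j(t)$. On $\mathcal E_t$, the time-$t$ coordinates of $\hat z$ are at least $-\varepsilon$. Hence $q(t)\ge0$, $Dq(t)\le b$, $\|q(t)\|_1\le1$, and
$$\|q(t)-\hat y(t)\|_1\le3\varepsilon u\bar D=1/N.\tag{7}$$

We also use a simpler policy, *periodic tracking*. At times $0,H,2H,\dots$, it solves the LP from the current state over the remaining horizon. It tracks that solution until the next solve.

Let $w^\circ$ be the indicator of the live cells, and let $w^*_c=\lceil2Ny^*_c\rceil/N$.

**Proposition 1.**

*(a) Periodic tracking has value at least $V_{\rm rel}-2T\big(\sqrt{dH/N}+uH/N\big)$.*

*(b) Let $w$ be an $N$-envelope and $(z,\theta)$ be feasible for $\mathrm{CP}(w)$. Put $\omega=\sum_c(2y_c-w_c)^+$. Algorithm 1 has value at least*
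$$r\cdot y-\frac{3uT^2}N-\frac12T^{3/2}\sqrt{\frac{d\,\omega}N}.$$

*(c) If moreover $w=w^\circ$, its value is at least $r\cdot y-3uTH_0/N$.*

The proof is in Sections A.2 and A.3. All three bounds can be evaluated before the process starts.

> **Algorithm 2 (the cone policy).** Form three candidates:
> 1. periodic tracking, with bound (a);
> 2. Algorithm 1 on an optimal solution of $\mathrm{CP}(w^*)$, ties being broken by the smallest $\omega$, with bound (b);
> 3. Algorithm 1 on an optimal solution of $\mathrm{CP}(w^\circ)$, with bound (c).
>
> Discard a candidate if its $w$ is not an $N$-envelope or its program is infeasible. Run the remaining candidate with the largest bound.

The value $V^{(N)}_{\rm cone}$ is therefore at least each of the available bounds.

### 4.3 Performance guarantees: general case

Following [9, Definition 1], call $z^*$ *non-degenerate* if, for each $t\ge1$, the following linear forms in $y\in\mathbb R^u$ are linearly independent:

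- the $y_{s,a}$ with $y^*_{s,a}(t)=0$;
- the $(Dy)_j$ with $v^*_j(t)=0$;
- the $\bar y_s$ with $\bar y^*_s(t)>0$.

**Theorem 1.**

*(i) For every instance and every $N$,*
$$G^{(N)}_{\rm cone}\le 2T\sqrt{\frac{dH}N}+\frac{2uHT}N .$$

*(ii) If $z^*$ is non-degenerate, then $G^{(N)}_{\rm cone}\le3uT^2/N$ for all sufficiently large $N$.*

*Proof.* Item (i) is Proposition 1(a).

For (ii), fix $t\ge1$. By non-degeneracy, there is a linear map that sends any $f$ supported on the support of $\bar y^*(t)$ to a vector $y$ with three properties: $\bar y=f$, the vector $y$ vanishes wherever $y^*(t)$ does, and $(Dy)_j=0$ for each saturated constraint. The vector $\phi(y)$ is then supported on the support of $\bar y^*(t+1)$.

For $y_c^*P_c(s')>0$, start from $e_{s'}-P_c$ at time $t(c)+1$ and apply these maps successively. This gives a response $\theta$, independent of $N$, with $\theta_i=0$ whenever $z^*_i=0$. Since $\ell/N\to0$, for large $N$ the vector $w^*$ is an envelope and $(z^*,\theta)$ satisfies (5). This point has value $V_{\rm rel}$ and $\omega=0$, so Proposition 1(b) concludes. ∎

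The leading term in (i) is smaller than that of [9, Theorem 1] by a factor of order $\sqrt H$. Our rounding term has an extra factor $H$, which accounts for the effect of rounding on later states. It is dominated by the leading term when $N\ge|\mathcal A|^2dH$.

## 5. Comparison with the Optimal Policy

Proposition 1 shows that a good solution of the cone program gives a good policy. This section proves the converse and applies it to the optimal policy.

### 5.1 Every policy has an affine response

**Proposition 2.** *Consider any policy for $M$ arms, with trajectory $Z$, and an $M$-envelope $w$. Put $\alpha_c=\mathbb E\min(Y_c,w_c)$, and suppose that $\alpha_c\ge w_c/\kappa$ for all $c$. Then there is a response $\theta$ for $w$ such that, for every $i$ and every $\zeta\in[0,1]$,*
$$\|\theta_i\|_\alpha\le2\sqrt{\kappa M/\ell}\;\big(\ell\,\mathbb E|Z_i-\zeta|+e^{-\ell}\big).$$

*Proof.* For $w_cP_c(s')>0$, define
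$$\theta(c,s')=\frac1{\alpha_c}\sum_{k\le Mw_c}\big(\mathbb E[Z\mid U_{c,k}=s']-\mathbb EZ\big).$$
Condition (R3) is immediate. Condition (R2) holds because the decisions up to time $t(c)$ are independent of $U_{c,k}$.

For (R1), condition the identity (2), written for $M$ arms, on $U_{c,k}=s'$. If $(c',k')\ne(c,k)$, then $U_{c',k'}$ is independent of the pair $(Y_{c'},U_{c,k})$, so the corresponding term has conditional mean zero. Since $Y_c$ is independent of $U_{c,k}$,
$$L\big(\mathbb E[Z\mid U_{c,k}=s']-\mathbb EZ\big)=\frac{\mathbb P(MY_c\ge k)}M\,B_{t(c)}(e_{s'}-P_c).$$
The coefficients sum to $\alpha_c$ over $k\le Mw_c$, which gives (R1).

Now fix $i$, and put
$$S=\frac1M\sum_c\sum_{k\le Mw_c}\theta_i(c,U_{c,k}),\qquad \tau=\frac{\|\theta_i\|_w}{\sqrt M}.$$
By (R3) and the definition of $\theta$,
$$\mathbb E[Z_iS]=\frac1M\sum_{c,s'}P_c(s')\theta_i(c,s')\sum_{k\le Mw_c}\big(\mathbb E[Z_i\mid U_{c,k}=s']-\mathbb EZ_i\big)=\frac{\|\theta_i\|_\alpha^2}M .$$
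We have $\mathbb ES=0$ and $|Z_i-\zeta|\le1$. Lemma 1 of Section A.1 then gives
$$\mathbb E[Z_iS]=\mathbb E[(Z_i-\zeta)S]\le2\sqrt\ell\,\tau\,\mathbb E|Z_i-\zeta|+\mathbb E\big(|S|-2\sqrt\ell\,\tau\big)^+\le\frac{2\tau}{\sqrt\ell}\big(\ell\,\mathbb E|Z_i-\zeta|+e^{-\ell}\big).$$
Finally, $\tau\le\sqrt{\kappa/M}\,\|\theta_i\|_\alpha$. Combining the last two displays proves the claim. ∎

The bound involves a first moment of $Z_i$ rather than its standard deviation. This is the essential point, because the gap of a policy is a linear function of first moments.

### 5.2 Problems with a unique LP solution

Suppose that $z^*$ is the only optimal solution of the LP. Let $\sigma$ be the largest number such that
$$V_{\rm rel}-r\cdot y\ge\sigma\|y-y^*\|_1\quad\text{for all feasible }(y,v).$$
It suffices to check this at the vertices, so $\sigma>0$. Also $\sigma\le1$, as rewards lie in $[0,1]$. Let $\mu$ be the smallest positive number among the $z_i^*$ and the $y^*_cP_c(s')$. The policy does not need to know $\sigma$ or $\mu$.

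**Theorem 2.** *If the LP has a unique optimal solution, then for all $N$,*
$$G^{(N)}_{\rm cone}\le32\,\ell\;G^{(N)}_{\rm opt}+\frac{640\,\ell\,\bar D\,u\,T^4}{\sigma\mu N}.$$

*Proof.* Let $\Gamma=T^2\sqrt{u/N}$. We have $G^{(N)}_{\rm opt}\le G^{(N)}_{\rm cone}\le4\Gamma$. This follows from Theorem 1(i) if $u\le N$, and from the trivial bound $T$ otherwise. If $\Gamma>\sigma\mu/(160\ell\bar D)$, then $4\Gamma$ is at most the second term of the theorem. We may thus assume
$$\Gamma\le\frac{\sigma\mu}{160\,\ell\bar D}.\tag{8}$$
Then $N\mu\ge\ell$, so $w^*$ is an $N$-envelope and $2y^*\le w^*\le3y^*$.

*Step 1: the optimal policy stays near $z^*$.* Let $Z$ be its trajectory. We repair each realization into a feasible solution $\check y$ of the LP. Put $\check x(0)=x$ and
$$\check y_{s,a}(t)=Y_{s,a}(t)\min\Big(1,\frac{\check x_s(t)}{X_s(t)}\Big)+\mathbf 1_{a=0}\,\big(\check x_s(t)-X_s(t)\big)^+,\qquad \check x(t+1)=\phi(\check y(t)),$$
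where the first term is zero if $X_s(t)=0$. The marginal of $\check y(t)$ is $\check x(t)$, and $D\check y(t)\le DY(t)\le b$. Moreover,
$$\|\check y(t)-Y(t)\|_1=\|\check x(t)-X(t)\|_1 .$$
The map $\phi$ does not increase $\|\cdot\|_1$. By (3) and induction, the mean of this quantity is at most $t\sqrt{d/N}$. Hence $\mathbb E\|\check y-Y\|_1\le\Gamma/2$, and
$$\sigma\,\mathbb E\|\check y-y^*\|_1\le V_{\rm rel}-\mathbb E[r\cdot\check y]\le G^{(N)}_{\rm opt}+\Gamma/2 .$$
Thus $\mathbb E\|Y-y^*\|_1\le5\Gamma/\sigma$. Since $|Z_i-z_i^*|\le\bar D\|Y-y^*\|_1$, condition (8) gives
$$\mathbb E|Z_i-z_i^*|\le\frac\mu{32\ell}\qquad\text{for all }i.\tag{9}$$

*Step 2: a feasible point of the cone program.* If $y_c^*>0$, then (9) gives $\mathbb E\min(Y_c,w^*_c)\ge\frac34y_c^*\ge w_c^*/4$. Apply Proposition 2 with $M=N$, $\kappa=4$ and $\zeta=z_i^*$. Using $\|\theta_i\|_{w^*}\le2\|\theta_i\|_\alpha$ and (4), we get
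$$2\sqrt{\ell/N}\,\|\theta_i\|_{w^*}\le16\ell\,\mathbb E|Z_i-z^*_i|+\varepsilon .$$
Now extrapolate from $z^*$ through the mean trajectory:
$$z=z^*+16\ell\,(\mathbb EZ-z^*).$$
Then $Lz=h$. We claim that $z_i\ge16\ell\,\mathbb E|Z_i-z_i^*|$ for every $i$. If $z_i^*=0$, this is an equality, because $Z_i\ge0$. If $z_i^*>0$, then (9) shows that the left side is at least $\mu/2$ and the right side is at most $\mu/2$.

So $(z,\theta)$ is feasible for $\mathrm{CP}(w^*)$, and its objective value is $V_{\rm rel}-16\ell\,G^{(N)}_{\rm opt}$.

*Step 3: back to a policy.* Write the optimal value of $\mathrm{CP}(w^*)$ as $V_{\rm rel}-\Delta$. By Step 2, $\Delta\le16\ell\,G^{(N)}_{\rm opt}$. Any optimal solution has $\omega\le2\|y-y^*\|_1\le2\Delta/\sigma$. Proposition 1(b) and the arithmetic-geometric mean inequality give
$$G^{(N)}_{\rm cone}\le\Delta+\sqrt{\frac{\Delta\,dT^3}{2\sigma N}}+\frac{3uT^2}N\le2\Delta+\frac{4uT^3}{\sigma N}.\qquad∎$$

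Under (8), the proof also gives a computable two-sided estimate of the optimal gap:
$$\frac{\Delta}{16\ell}\le G^{(N)}_{\rm opt}\le2\Delta+\frac{4uT^3}{\sigma N}.$$

### 5.3 Problems with noisy transitions

The numbers $\sigma$ and $\mu$ can be very small. They can be dispensed with when no policy is able to switch off a source of noise.

**Definition 1.** An instance is *$\nu$-noisy* if, for every feasible solution of the LP and every live cell $c$, there is a cell $c'$ with $t(c')=t(c)$ and $y_{c'}P_{c'}\ge\nu P_c$ componentwise.

Let $p$ be the smallest positive transition probability. In the following two cases, $\nu$ does not depend on $T$, on the rewards or on the constraints.

- All transition probabilities are positive. Choosing the heaviest cell at each time gives $\nu=p/u$. Here $H_0\le1/(dp)$.
- All matrices $P^a$ have the same zero pattern, and $(P^0)^m$ is positive for some $m$. The state of any live cell then has mass at least $x_{\min}p^m$, where $x_{\min}$ is the smallest positive entry of $x$. Choosing the most used action in that state gives $\nu=x_{\min}p^{m+1}/|\mathcal A|$.

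**Theorem 3.** *Let the instance be $\nu$-noisy. For every integer $M$ such that $Mx$ is integral and*
$$\frac\ell p\le M\le\frac{\nu^2N}{16\,u\,\ell^2},$$
*we have*
$$V^{(N)}_{\rm cone}\ge V^{(M)}_{\rm opt}-\frac{3uTH_0}N .$$

*Proof.* Let $Z$ be the trajectory of an optimal policy for $M$ arms, and put $z=(y,v)=\mathbb EZ$. For each live cell $c$, choose a cell $\psi(c)$ as in Definition 1. Summing the defining inequality over states gives $y_{\psi(c)}\ge\nu$.

The indicator of the image of $\psi$ is an $M$-envelope, and $\alpha_{c'}=y_{c'}$ on that image. Proposition 2, with $\kappa=1/\nu$ and $\zeta=0$, gives a response $\theta'$ such that
$$\|\theta'_i\|_\alpha\le2\sqrt{M/(\nu\ell)}\,(\ell z_i+e^{-\ell}).$$
For each live cell $c$ and each $s'$ with $P_c(s')>0$, set
$$\theta(c,s')=\theta'(\psi(c),s')-\sum_{s''}P_c(s'')\,\theta'(\psi(c),s'').$$
This is well defined because the support of $P_c$ lies in that of $P_{\psi(c)}$. It satisfies (R1)–(R3) for the $N$-envelope $w^\circ$.

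Centering does not increase a second moment, and each cell has at most $u$ preimages under $\psi$. Hence
$$\|\theta_i\|^2_{w^\circ}\le\sum_{c\text{ live}}\sum_{s'}P_c(s')\,\theta_i'(\psi(c),s')^2\le\frac u\nu\|\theta'_i\|_\alpha^2 .$$
Consequently,
$$2\sqrt{\ell/N}\,\|\theta_i\|_{w^\circ}\le\frac4\nu\sqrt{\frac{uM}N}\,(\ell z_i+e^{-\ell})\le z_i+\varepsilon .$$
So $(z,\theta)$ is feasible for $\mathrm{CP}(w^\circ)$, with objective value $V^{(M)}_{\rm opt}$. Proposition 1(c) concludes. ∎

For example, fix a model with positive transition probabilities and a rational $x$. Suppose that some family of policies, however costly to compute, has gap at most $f(T)M^{-\eta}$ for all admissible $M$ and all $T$. Once $N$ exceeds a constant multiple of $\ell^3$, Theorem 3 gives
$$G^{(N)}_{\rm cone}=O\Big(f(T)\big(\log^2(NT)/N\big)^{\eta}+T/N\Big),$$
with a constant independent of $T$. Both the rate in $N$ and the dependence on the horizon are inherited.

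### 5.4 Some assumption is necessary

When the LP has many solutions, the policy must also choose which noise to face. This choice is computationally hard.

**Theorem 4.** *Fix $C\ge1$. Suppose that a deterministic policy, computable in time polynomial in $N$ and in the size of the instance, satisfies*
$$G^{(N)}_\pi\le\ell^{\,C}\Big(G^{(N)}_{\rm opt}+\frac{(n\bar D)^C}N\Big)$$
*on all instances with $T=2$. Then $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O(\log\log m)})$, where $m$ is the input length.*

The proof is in Section A.4.

## 6. Case Study: A Problem Where Reoptimization Is Far from Optimal

Consider arms with three states, *idle*, *waiting* and *lost*, and one resource with $b=1/4$.

| State | Action | Reward | Consumption | Next state |
|---|---|---|---|---|
| idle | 0 | $1/2$ | 0 | idle |
| idle | 1 (launch) | $3/8$ | 0 | idle or waiting, each with probability $1/2$ |
| waiting | 1 (serve) | $1$ | 1 | idle |
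| waiting | 0 | $0$ | 0 | lost |
| lost | 0 or 1 | $0$ | 0 | lost |

The initial vector is $x=(3/4,1/4,0)$, and $N$ is a multiple of $4$. Recall that LP-update [9, Algorithm 1] solves the LP from the current state at each step. It applies the first decision, rounding down the counts of the nonzero actions.

**Theorem 5.** *For every $T\ge2$, this instance has a unique LP solution, with $\sigma\ge1/24$ and $\mu=1/4$. For $N\ge T^2$,*
$$G^{(N)}_{\text{LP-update}}\ge\frac{T(T-1)}{96\sqrt N},\qquad G^{(N)}_{\rm opt}=O\Big(T\sqrt{\frac{\log N}N}\Big).$$

The proof is in Section A.4. LP-update plans to use the entire budget at each step, so it keeps losing arms to random overflows.

By Theorem 2, the cone policy has gap $O(T\log^{3/2}N/\sqrt N)$ on this instance for $N\ge T^6$. Taking $N$ to be a large power of $T$ shows that LP-update satisfies no version of Theorem 2 with a polylogarithmic factor and a polynomial remainder. The factor $T^2$ in [9] is also tight for that policy.

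## 7. Conclusion and Future Work

Cone programs of polynomial size suffice to approach the optimal gap of a weakly coupled MDP when the LP solution is unique or the transitions are noisy. The resulting policy also improves the leading worst-case terms of [9]. We leave three questions open.

1. Can the logarithmic factor in Theorem 2 be replaced by a constant?
2. We have not optimized the remainder in Theorem 2. Can it be made linear in $T$ under ergodicity?
3. Does Proposition 2 have a stationary version for the average-reward problem?

## Appendix A. Proofs of the Technical Results

### A.1 Concentration

**Lemma 1.** *Let $w$ be an $M$-envelope, and let each $f(c,\cdot)$ have mean zero under $P_c$. Let the integers $K_c\le Mw_c$ depend only on private randomness and on the variables $U$ of times before $t(c)$. Put*
$$S=\frac1M\sum_c\sum_{k\le K_c}f(c,U_{c,k}),\qquad \tau=\frac{\|f\|_w}{\sqrt M}.$$
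*Then $\mathbb ES=0$, $\mathbb ES^2\le\tau^2$, and*
$$\mathbb P\big(|S|>2\sqrt\ell\,\tau\big)\le2e^{-\ell},\qquad \mathbb E\big(|S|-2\sqrt\ell\,\tau\big)^+\le\frac{2\tau e^{-\ell}}{\sqrt\ell}.$$

*Proof.* The summands are martingale differences with total conditional variance at most $\tau^2$. This gives the first two claims.

Assume $\tau>0$, the other case being trivial, and put $\beta=\sqrt\ell/\tau$. We have $w_cP_c(s')f(c,s')^2\le M\tau^2$, so the envelope condition gives $\beta|f(c,s')|/M\le1$. Using $e^g\le1+g+g^2$ for $|g|\le1$ and conditioning successively, we get $\mathbb Ee^{\pm\beta S}\le e^{\beta^2\tau^2}=e^\ell$. Hence, for $g\ge0$,
$$\mathbb P(|S|>2\sqrt\ell\,\tau+g)\le2e^{-\ell-\beta g}.$$
Take $g=0$ for the third claim, and integrate over $g$ for the fourth. ∎

### A.2 Affine feedback: proof of Proposition 1(b) and (c)

Let $\mathcal E=\mathcal E_{T-1}$. By Lemma 1 and (5),
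$$\mathbb E\hat z=z,\qquad \mathbb E(\hat z_i-z_i)^2\le1,\qquad \mathbb P(\mathcal E^c)\le2ne^{-\ell}.$$
The loss that we must bound is therefore $\mathbb E[r\cdot(\hat y-Y)]$. Since $r\cdot(\hat y-Y)\le T+\|\hat y-y\|_1$, the Cauchy–Schwarz inequality and (4) show that $\mathcal E^c$ contributes at most
$$(T+Tu)\sqrt{\mathbb P(\mathcal E^c)}\le1/N .$$

Let $\hat x(t)$ be the marginal of $\hat y(t)$, and put $\delta_t=\|(\hat x(t)-X(t))^+\|_1$. Then $\delta_0=0$. On $\mathcal E_t$, equations (6) and (7) give
$$\|q(t)-\tilde Y(t)\|_1\le\|(\bar q(t)-X(t))^+\|_1+\frac uN\le\delta_t+\frac{u+1}N .$$
Since $Y\ge\tilde Y$, it follows that, on $\mathcal E_t$,
$$r\cdot(\hat y(t)-Y(t))\le\|(\hat y(t)-Y(t))^+\|_1\le\|\hat y(t)-\tilde Y(t)\|_1\le\delta_t+\frac{2u}N.\tag{10}$$
Moreover, (R1) gives
$$\hat x(t+1)=\phi(\hat y(t))+\frac1N\sum_{c:\,t(c)=t}\ \sum_{k\le N\min(Y_c,w_c)}(e_{U_{c,k}}-P_c).\tag{11}$$

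*Proof of (c).* Almost surely only live cells are used, because $\mathbb EZ$ is feasible for the LP. So (11) includes all arms, and
$$\hat x(t+1)-X(t+1)=\phi(\hat y(t)-Y(t)).$$
On vectors that sum to zero, $\phi$ contracts $\|\cdot\|_1$ by the factor $1-\gamma_0$ (Dobrushin's inequality). On $\mathcal E$, we thus have $\delta_{t+1}\le(1-\gamma_0)(\delta_t+2u/N)$, and so $\delta_t+2u/N\le2uH_0/N$. Summing (10), the total loss is at most $(2uTH_0+1)/N$.

*Proof of (b).* Bound $X(t+1)$ from below by keeping, in each cell, only the first $N\max\{\min(Y_c,w_c),\tilde Y_c\}$ arms. With (11), this gives
$$\hat x(t+1)-X(t+1)\le\phi(\hat y(t)-\tilde Y(t))-\xi ,$$
where $\xi$ is the centered noise of the arms with $Nw_c<k\le N\tilde Y_c$.

On $\mathcal E_t$ we have $\tilde Y_c\le\hat y_c+\varepsilon\le2y_c+2\varepsilon$. These arms therefore have total mass at most $\omega_t+1/N$, where $\omega_t$ is the part of $\omega$ at time $t$. Since $\xi$ sums to zero, its negative part has norm $\|\xi\|_1/2$. By (3) and (10),
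$$\mathbb E[\delta_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le\mathbb E[\delta_t\mathbf 1_{\mathcal E_t}]+\frac{5u}{2N}+\frac12\sqrt{\frac{d\,\omega_t}N}.$$
As $\sum_t\sqrt{\omega_t}\le\sqrt{T\omega}$, for each $t<T$ we obtain
$$\mathbb E\big[(\delta_t+2u/N)\mathbf 1_{\mathcal E}\big]\le\frac{5uT}{2N}+\frac12\sqrt{\frac{dT\omega}N}.$$
Sum (10) over $t$ and add the contribution $1/N$ of $\mathcal E^c$. ∎

### A.3 Periodic tracking: proof of Proposition 1(a)

Write $V_{\rm rel}(x,t)$ for the LP value with initial vector $x$ and horizon $t$. The next lemma is a form of the Lipschitz lemma of [9] and uses their coupling idea.

**Lemma 2.** *For $t\le T$, we have $V_{\rm rel}(x,t)-V_{\rm rel}(x',t)\le H\|(x-x')^+\|_1$.*

*Proof.* An optimal solution from $x$ gives the state-action laws of a single arm under a randomized Markov policy. Call this arm the leader. Start a second arm with law $x'$, coupled so that the two states differ with probability $\|(x-x')^+\|_1$.

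When the states agree, the second arm copies the action and the transition of the leader. Otherwise it takes action $0$, and the transitions are maximally coupled, so that the states agree at the next step with probability at least $\gamma$.

The second arm never consumes more than the leader, so its state-action laws are feasible from $x'$. The expected number of times at which the states differ is at most $\|(x-x')^+\|_1\sum_{i<t}(1-\gamma)^i$. Each such time costs at most $1$. ∎

**Lemma 3.** *Let $y$ be feasible for the LP, with marginals $x(t)$. If $X(0)=x(0)$ and the policy tracks $y(t)$ at each time $t$, then*
$$\mathbb E\|(x(t)-X(t))^+\|_1\le\sqrt{dt/N}+ut/N .$$

*Proof.* On the support of $x(t)$, define the stochastic kernel $Q_t(s,\cdot)=\sum_ay_{s,a}(t)P^a_{s,\cdot}/x_s(t)$. It satisfies $x(t)Q_t=x(t+1)$.

Let $\rho(t)\ge0$ be the mass removed by the floors in (6), so that $\|\rho(t)\|_1\le u/N$. Let $\xi(t)$ be the centered noise of the arms counted in $\tilde Y(t)$. Given the past, $\xi_s(t)$ has mean zero and variance at most $\phi(\tilde Y(t))_s/N\le x_s(t+1)/N$. Ignoring the other arms,
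$$x(t+1)-X(t+1)\le(x(t)-X(t))^+Q_t+\phi(\rho(t))-\xi(t).$$
Define $f(0)=g(0)=0$ and
$$f(t+1)=(f(t)Q_t-\xi(t))^+,\qquad g(t+1)=g(t)Q_t+\phi(\rho(t)).$$
By induction, $f(t)$ and $g(t)$ vanish outside the support of $x(t)$, and
$$(x(t)-X(t))^+\le f(t)+g(t),\qquad\|g(t)\|_1\le ut/N .$$

Let $\chi_t(f)=\sum_{s:\,x_s(t)>0}f_s^2/x_s(t)$. By the Cauchy–Schwarz inequality,
$$(fQ_t)_{s'}^2\le x_{s'}(t+1)\sum_s\frac{f_s^2\,Q_t(s,s')}{x_s(t)},$$
so $\chi_{t+1}(fQ_t)\le\chi_t(f)$. The noise adds at most $d/N$ in expectation, and taking a positive part does not increase $\chi_{t+1}$. Hence $\mathbb E\chi_t(f(t))\le dt/N$. We conclude with $\|f\|_1^2\le\chi_t(f)$. ∎

*Proof of (a).* Put $\eta=\sqrt{dH/N}+uH/N$. By Lemma 3, each step of a block earns in expectation at least the planned reward minus $\eta$, because $\mathbb E\|y(t)-\tilde Y(t)\|_1\le\eta$.

At each new solve, Lemmas 2 and 3 show that the new LP value is, in expectation, at least the remaining value of the old plan minus $H\eta$. There are at most $T/H$ new solves. The total loss is therefore at most $2T\eta$. ∎

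### A.4 Proofs of the lower bounds

Let $S_j$ be a sum of $j$ independent uniform signs. By Hölder's inequality, $\mathbb E|S_j|\ge(\mathbb ES_j^2)^{3/2}/(\mathbb ES_j^4)^{1/2}\ge\sqrt{j/3}$. Hence
$$\sqrt j/4\le\mathbb ES_j^+\le\sqrt j.\tag{12}$$

**Proof of Theorem 5.** In a feasible solution of the LP, let $a_t$, $s_t$ and $k_t$ be the masses that are launched, served, and waiting but unserved at time $t$. Let $f_t$ be $k_t$ plus the lost mass. The sequence $f_t$ is nondecreasing, and $a_t=2(s_{t+1}+k_{t+1})$ for $t\le T-2$. The reward at time $t$ is $\frac12(1-f_t)+\frac12s_t-\frac18a_t$. From any initial vector, the total reward is therefore
$$\frac12\sum_t(1-f_t)+\frac12s_0+\frac14\sum_{t\ge1}(s_t-k_t)-\frac18a_{T-1}.\tag{13}$$

Suppose that the initial vector permits $f_0\le1/4$. Consider the plan that serves as much as possible and launches mass $1/2$ at every step but the last. It is feasible, since the idle mass stays at least $1/2$, and it maximizes every term of (13) simultaneously. Hence, for any horizon at least $2$, every optimal solution has $s_1=1/4$ and $k_1=0$, and so $a_0=1/2$.

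From $x=(3/4,1/4,0)$, call this plan $y^*$. Then
$$V_{\rm rel}-r\cdot y=\frac12\sum_tf_t+\frac12\Big(\frac14-s_0\Big)+\frac14\sum_{t\ge1}\Big(\frac14-s_t+k_t\Big)+\frac18a_{T-1},\tag{14}$$
and all terms are nonnegative. By conservation of mass,
$$\|y(t)-y^*(t)\|_1\le2\big(f_t+\tfrac14-s_t+|a_t-a_t^*|\big).$$
Also $|a_t-\frac12|\le2(\frac14-s_{t+1}+k_{t+1})$ for $t\le T-2$. Summing over $t$ gives $\|y-y^*\|_1\le24(V_{\rm rel}-r\cdot y)$. This proves uniqueness and $\sigma\ge1/24$. Inspection of $y^*$ gives $\mu=1/4$.

Under LP-update, let $F_t$ be the realized value of $f_t$. If $F_t\le1/4$ and $t\le T-2$, exactly $N/2$ arms are launched. At least $S^+_{N/2}/2$ arms are then unserved at time $t+1$. By (12) and $\mathbf 1_{F_t\le1/4}\ge1-4F_t$,
$$\mathbb EF_{t+1}\ge\mathbb EF_t+\frac{1-4\,\mathbb EF_t}{12\sqrt N}.$$
For $t<T\le\sqrt N$, this gives
$$\mathbb EF_t\ge\frac14\big(1-e^{-t/(3\sqrt N)}\big)\ge\frac t{24\sqrt N}.$$
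Applying (14) to $\mathbb EY$ proves the lower bound.

For the upper bound, launch $\lfloor(N/2-2\sqrt{N\log N})^+\rfloor$ arms at each step but the last, or all idle arms if there are fewer. Serve as many arms as possible. By Hoeffding's inequality, the probability that some arm is ever unserved is at most $TN^{-4}$. In (14), applied to $\mathbb EY$, we thus have $k_t\le f_t\le TN^{-4}$, $\frac14-s_t=O(\sqrt{\log N/N})$ and $a_{T-1}=0$. ∎

**Proof of Theorem 4.** A Label Cover instance consists of a bipartite graph on $\mathcal V\cup\mathcal V'$, label sets $\Lambda$ and $\Lambda'$, and a map $\pi_e:\Lambda\to\Lambda'$ for each edge $e$. All vertices of $\mathcal V$ have the same degree, and $|\Lambda|\ge2$. A labeling satisfies $e=(v,v')$ if $\pi_e$ maps the label of $v$ to that of $v'$.

We use the following consequence of the PCP and parallel repetition theorems [1, 19]; see [8] for the regular form. Let $m$ be the size of the instance and $C'$ any constant. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O(\log\log m)})$, no polynomial-time algorithm distinguishes fully satisfiable instances from those in which at most a fraction $(\log m)^{-C'}$ of the edges can be satisfied.

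*Construction.* Let $I=(\mathcal V\times\Lambda)\cup(\mathcal V'\times\Lambda')$. Start $k$ arms in each state $i\in I$, so that $N=k|I|$. The other states are $i^+,i^-,i^0$ and a sink with reward $0$.

Action $0$ earns $0$ and leads to the sink. Outside the sink, actions $1$ and $2$ earn $1$. From $i\in\mathcal V\times\Lambda$, action $1$ leads to $i^+$ or $i^-$ with equal probability. Every other nonzero action from $i\in I$ leads to $i^0$. In $i^+$, $i^-$ and $i^0$, nonzero actions lead to the sink and consume respectively $2$, $0$ and $1$ units of a resource $i$ of capacity $k$.

Let $F_i$ and $F'_i$ be the fractions of the $k$ arms of state $i$ that take actions $1$ and $2$ at time $0$. We add the resource constraints
$$\sum_{\lambda}F'_{v,\lambda}\le|\Lambda|-1,\qquad\sum_{\lambda'}F_{v',\lambda'}\le1,\qquad F_{v,\lambda}+F'_{v',\pi_e(\lambda)}\le1,\tag{15}$$
for all $v\in\mathcal V$, $v'\in\mathcal V'$, edges $e=(v,v')$ and labels $\lambda$. Both $n$ and $\bar D$ are polynomial in $m$ and independent of $k$.

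*The gap.* Suppose that some labeling satisfies all edges. Use action $1$ on its vertex-label pairs and action $2$ elsewhere. This satisfies (15), and each resource $i$ has expected demand $k$, so $V_{\rm rel}=2$. Dropping the excess demand at time $1$ gives $NG^{(N)}_{\rm opt}\le|\mathcal V|\sqrt k$ by (12).

Now let $(F,F')$ be the first decision of the assumed policy, and put $\delta_i=1-F_i-F'_i$ and $\delta=\sum_i\delta_i$. Each arm that takes action $0$ at time $0$ loses $2$. For $i\in\mathcal V\times\Lambda$, the demand for resource $i$ minus its capacity is distributed as $S_{kF_i}-k\delta_i$. Each dropped arm frees at most two units. Therefore
$$NG^{(N)}_\pi\ge2k\delta+\frac12\sum_{i\in\mathcal V\times\Lambda}\mathbb E(S_{kF_i}-k\delta_i)^+\ge k\delta+\frac18\sum_{i\in\mathcal V\times\Lambda}\sqrt{kF_i}.$$

Take $k$ to be a sufficiently large fixed power of $m$, and put $R=2\ell^C=O(\log^Cm)$. The assumed guarantee gives $NG^{(N)}_\pi\le R|\mathcal V|\sqrt k$. Writing $R_v=\sum_\lambda\sqrt{F_{v,\lambda}}$, we deduce
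$$\delta\le\frac{R|\mathcal V|}{\sqrt k}\le\frac1{512R^2},\qquad\frac1{|\mathcal V|}\sum_vR_v\le8R .$$

*Decoding.* By (15), $\sum_\lambda F_{v,\lambda}\ge1-\delta\ge1/2$. Give $v$ a label $\lambda_v$ that maximizes $F_{v,\lambda}$. Since $\sum_\lambda F_{v,\lambda}\le R_v\sqrt{F_{v,\lambda_v}}$, we have $F_{v,\lambda_v}\ge1/(4R_v^2)$.

By (15), we can label each $v'$ at random so that $\lambda'$ has probability at least $F_{v',\lambda'}$. The edge $e=(v,v')$ is then satisfied with probability at least $F_{v',\pi_e(\lambda_v)}\ge F_{v,\lambda_v}-\delta$. By regularity and Jensen's inequality, the expected fraction of satisfied edges is at least
$$\frac1{256R^2}-\delta\ge\frac1{512R^2}.$$
Choosing the best label for each $v'$, given the $\lambda_v$, does at least as well and takes polynomial time. For large $m$, this distinguishes the two cases of Label Cover with $C'=2C+1$. ∎
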